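# How Many Overlapping Communities Can a Sequence of Snapshots Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many persistent overlapping communities can be recovered from $m$ snapshots of a network on $n$ nodes. The communities are random sets of mean size $K$, where $\log^{15}n\le K\le n^{1-\delta}$, and each shared community gives two nodes one more chance to connect. Let $\gamma$ be the signal-to-noise ratio of one entry of the cover matrix. It grows linearly in $m$ until it saturates at $K/\log n$. Whenever $\gamma\to\infty$, there is a sharp threshold at
$$r^*=\frac{n^2\log\gamma}{4K\log(n/K)}$$
communities. Below it, every community can be recovered exactly. Above it, almost none can be recovered even in part. The main step is a lower bound on the distance between cover matrices, valid when communities far outnumber nodes.

## I. Introduction

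A cover of a network is a collection of communities that may overlap. Chen, Kawadia and Urgaonkar [1] represent a cover by the matrix $Y=UU^\top$, where $U$ is the binary assignment matrix. They estimate $Y$ from several snapshots and then factorize the estimate to obtain the communities. For disjoint communities, their analysis trades size against time: communities of size about $\sqrt{n/m}$ can be found if they persist for $m$ snapshots.

Overlap introduces a third quantity. A partition has $n/K$ communities, but a cover can have any number of them. Once there are more communities than nodes, the columns of $U$ are linearly dependent, and even a perfect estimate of $Y$ need not identify them. We therefore ask how much overlap a given number of snapshots can resolve.

We answer this question with the exact constant. The number of recoverable communities grows with the logarithm of the number of snapshots, and then stops growing. At that point, if $K$ is a power of $n$, each node belongs to $\Theta(n)$ communities and each pair of nodes shares $\Theta(K)$ of them.

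**Our approach:** A cover carries about $rK\log(n/K)$ nats, and each pair of nodes reveals at most about $\frac12\log\gamma$ nats. This gives the upper bound. The difficulty is to attain it, because the map $U\mapsto UU^\top$ is fixed and offers no random codebook to average over. We suppose that a typical $U$ has a competitor $V$ with a nearby cover matrix, and reveal both, one node at a time. A membership that is still hard to predict forces each revealed node to convey about $\frac12\log\gamma$ nats about a later node. This cannot continue for long, so later memberships become cheap to describe. Below $r^*$, the result is a description of $U$ shorter than its entropy.

**Remark on terminology:** Covers are unordered, so assignment matrices that differ by a column permutation give the same cover. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$.

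## II. Related Work

One line of work factorizes a noiseless matrix. Kueng and Tropp [3] prove uniqueness and give an efficient algorithm under Schur independence, which requires $r=O(\sqrt n)$. Huleihel et al. [4] and Chen et al. [5] recover random assignment matrices that have fewer columns than rows.

The closest thresholds are those of Bresler, Guo and Polyanskiy [6] and their subsequent work with Yao [7]. For hyperedges of constant size $d$, the weighted projection determines a random hypergraph up to average degree $n^{(d-1)/(d+1)+o(1)}$, and the transition is all-or-nothing. In that regime most pairs share no hyperedge.

Recovering the cliques of a random intersection graph is posed as a further problem in [7]. Göbel, Ruff and Schiller [8] prove identifiability and give efficient algorithms in ranges where a typical pair shares $O(1)$ cliques, that is, $r=O(n^2/K^2)$. Their observations depend only on whether a pair shares a clique. Ours depend on how many it shares, and $r^*$ exceeds $n^2/K^2$ by a factor of order $K\log\gamma/\log n$.

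The proof borrows several ideas. The upper bound is a counting argument in the tradition of coin weighing [9], and its all-or-nothing form is modeled on [7], [10]. Row-by-row anti-concentration has been used to count Hadamard matrices [11].

Our main lemma builds on an idea of Rao and Yehudayoff [12]: if an inner product is concentrated, then the coordinates of one vector can be predicted. Their theorem needs the two entropies to sum to more than the dimension, whereas our vectors are sparse. We bridge this gap using random supersets, as in [13], the pinning inequality [14], and Khas'minskii's moment bound [15].

## III. Formulation and Algorithm

### A. Cover Matrix

Let $U\in\{0,1\}^{n\times r}$ have the communities $C_1,\dots,C_r$ as its columns. The entry $Y_{ii'}$ of $Y=UU^\top$ counts the communities containing both $i$ and $i'$. The trace norm of $Y$ equals the number of ones in $U$. We write $\operatorname{dist}(U,V)$ for the least number of entries in which $U$ differs from a column permutation of $V$.

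### B. Snapshots

We use the affiliation model of Yang and Leskovec [2], observed repeatedly.

**Definition 1 (Multi-Snapshot Planted Cover Model).** The entries of $U$ are independent Bernoulli variables with mean $p=K/n$. Given $U$, all edges of the snapshots $A^1,\dots,A^m$ are independent, and
$$\Pr(A^t_{ii'}=1\mid U)=f(Y_{ii'}),\qquad f(y)=1-(1-q)(1-\theta)^y .$$
Here $0\le q\le\frac12$ and $0<\theta\le1/K$.

Thus each shared community creates an edge with probability $\theta$, and background noise creates it with probability $q$. The bound on $\theta$ keeps the snapshots from being nearly complete at the overlaps we study. This model differs from the synthetic model of [1], where a second shared community has no effect.

### C. Estimator

If $r$ is smaller than $\lfloor(1-\varepsilon)r^*\rfloor$, we first add random communities to reach that number and simulate their edges. We then draw a cover from the posterior distribution and remove the added communities. The estimator knows the parameters of the model. We make no claim that it can be computed efficiently.

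## IV. Theoretical Analysis

Fix $\delta,\varepsilon\in(0,1)$ and assume $\log^{15}n\le K\le n^{1-\delta}$. Define
$$\lambda_0=\frac K{\log n},\qquad v=\max\Big\{1,\frac{q+\theta\lambda_0}{m\theta^2}\Big\},\qquad \gamma=\frac{\lambda_0}{v},$$
$$\kappa=\log\gamma,\qquad h=\log\frac nK,\qquad r^*=\frac{n^2\kappa}{4Kh}.$$
Roughly, $v$ is the variance with which one entry of $Y$ can be estimated. It stops at one because the entries are integers.

**Theorem 1.** *Suppose $\gamma\to\infty$.*

*(a) If $r\le(1-\varepsilon)r^*$, the estimator returns the planted cover exactly, with high probability.*

*(b) Let $r\ge(1+\varepsilon)r^*$ and fix $c>0$. Suppose any procedure uses the snapshots to list at most $e^K$ sets, each of size at most $2K$. Then the expected fraction of communities that share at least $cK$ nodes with a listed set tends to zero.*

Part (a) rests on a statement about cover matrices alone. Put $\omega=\lceil\log^3n\rceil$ and $\lambda=rp^2$.

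**Definition 2.** An $n\times r$ assignment matrix is *regular* if the following hold.

- **(R1)** Each community has $(1\pm1/\omega)K$ nodes. Each node lies in at most $(1+1/\omega)rp$ communities, and each pair of nodes in at most $2\lambda$.
- **(R2)** Any two communities share at most $K/\omega^4$ nodes.
- **(R3)** For every node set $N$, at most $|N|\omega^3/K$ communities $C$ satisfy $|C\cap N|>p|N|+K/\omega$.

**Theorem 2.** *Suppose $\gamma\to\infty$ and $r=\lfloor(1-\varepsilon)r^*\rfloor$. With high probability, $U$ is regular, and every regular $V$ with no more ones than $U$ satisfies*
$$\sum_{i<i'}(UU^\top-VV^\top)_{ii'}^2\ \ge\ \operatorname{dist}(U,V)\,\frac{K\kappa^2}{\gamma}.\tag{1}$$

The proofs are in the Appendix.

**Remark on Theorem 1:** Without background noise, $\gamma=\min\{m\theta,K/\log n\}$. If $K=n^a$ and $m\theta=n^b$ with $0<a<1$ and $b>0$, the threshold is
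$$\Big(\frac{\min\{a,b\}}{4(1-a)}+o(1)\Big)\,n$$
communities per node. Before saturation, doubling the number of communities requires squaring $m\theta$. Since $m$ may be arbitrarily large, the saturated value is also the threshold for an observer who knows every off-diagonal entry of $Y$.

## V. Conclusion

We have located the exact amount of overlap that repeated observation can resolve. Cover matrices attain the counting bound at every diverging signal-to-noise ratio, and recovery collapses just beyond it. We have not determined the constant when $\gamma$ stays bounded. Efficient algorithms near the threshold, and covers that change over time, also remain open.

## Appendix

### A. Preliminaries

Throughout, $n$ is large and $r=\Theta(r^*)$. Hence $\delta\log n\le h\le\log n$, $\kappa\le\log n$, $2r\le n^2$, and $\lambda=\Theta(\lambda_0\kappa)=O(K)$. We write $\mathrm{KL}$ for relative entropy and $d(a\|b)$ for its Bernoulli case. We use five standard facts.

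**(F1)** If $X\subseteq\Lambda$ are random finite sets and $0<t\le1$, then
$$H(X\mid\Lambda)\le\mathbb E|X|\log(1/t)+t\,\mathbb E|\Lambda|.$$
This follows by comparison with the law $t^{|X|}(1+t)^{-|\Lambda|}$. For a fixed $\Lambda$ of size at most $n^2$, it gives $H(X)\le5\log n\,\mathbb E|X|+n^{-3}$.

**(F2)** Since $d(a\|b)\ge a\log(a/(eb))$, we have $a\le e^2b+d(a\|b)$ and $a\le e\sqrt b+2d(a\|b)/\log(1/b)$.

**(F3)** For any laws $\mu,\mu'$ and bounded $F$, we have $\mathbb E_{\mu'}F\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^F$.

**(F4)** Draw $\eta$ uniformly from $[\eta_0,2\eta_0]$. Let $E$ contain each element of a ground set independently with probability $\eta$, independently of a random variable $X$ and a random subset $y$. Then
$$\sum_jI(X;1\{j\in y\}\mid E,y\cap E)\le I(X;y)/\eta_0.$$
Indeed, for fixed $\eta$ the sum is at most the derivative of $I(X;y\cap E\mid E)$ in $\eta$.

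**(F5)** If an event has probability $P_1$ under a joint law and at most $P_0$ under the product of its marginals, then the mutual information is at least $P_1\log(1/P_0)-\log2$.

**Lemma 1.** *With high probability, $U$ is regular.*

*Proof.* Chernoff bounds give (R1) and (R2). Fix a nonempty $N$. By Bernstein's inequality, each column independently exceeds the bound in (R3) with probability at most $e^{-K/(3\omega^2)}$. Let $g=\lfloor|N|\omega^3/K\rfloor+1$. The probability that $g$ columns do so is at most $(re^{-K/(3\omega^2)})^g\le e^{-|N|\omega/4}$. The sum over $N$ is $o(1)$. ∎

### B. Proof of Theorem 1 from Theorem 2

**Part (a).** By Section III-C we may take $r=\lfloor(1-\varepsilon)r^*\rfloor$. For use in part (b), we allow edge probabilities $f(Y_{ii'}+Y^0_{ii'})$, where $Y^0$ is known and has nonnegative integer off-diagonal entries of size $O(\lambda)$.

The planted cover $U$ and the posterior sample $\hat U$ are exchangeable, and both are regular with high probability. It therefore suffices to bound the probability that $\hat U$ is a regular cover other than $U$ with no more ones. We may fix a $U$ that satisfies the conclusion of Theorem 2.

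Let $V$ be such a cover at distance $k\ge1$. For $0\le y\le O(\lambda)$, we have $f(y+1)-f(y)=\Omega(\theta)$ and $f(y)=O(\kappa)(q+\theta\lambda_0)$. The Hellinger affinity of two Bernoulli laws with means $a,b$ is at most $\exp(-(a-b)^2/(8\max\{a,b\}))$. By (1), the affinity of the snapshot laws of $U$ and $V$ is at most
$$\exp\Big(-\Omega\Big(\frac1{\kappa v}\cdot\frac{kK\kappa^2}\gamma\Big)\Big)=n^{-\Omega(\kappa k)}.$$

The posterior probability of $V$ is at most the square root of its posterior odds against $U$. Its prior odds are at most $n^k$. Hence $\Pr(\hat U=V\mid U)\le n^{k/2-\Omega(\kappa k)}$. At most $n^{3k}$ covers lie at distance $k$, so the total is $o(1)$.

**Part (b).** Write $\mathbf A$ for the snapshots. Additional communities can be simulated, so we may take $r=\lceil(1+\varepsilon)r^*\rceil$. We first show that
$$I(U;\mathbf A)\le(1+o(1))\,r^*Kh.\tag{2}$$

Let $g=\lceil\sqrt v\rceil$. Set $Y^\flat=g\lfloor Y_{12}/g\rfloor$ if $Y_{12}\in[\lambda/2,2\lambda]$, and $Y^\flat=Y_{12}$ otherwise. The second case has probability at most $n^{-10}$. The integer $\lfloor Y_{12}/g\rfloor$ has variance $O(\gamma\kappa)$, so $H(Y^\flat)\le\kappa/2+O(\log\kappa)$.

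Given $Y^\flat$, the information that the edges of this pair carry about $Y_{12}$ is at most
$$m\,\mathbb E\,d\big(f(Y_{12})\|f(Y^\flat)\big)=O\Big(\frac{m\theta^2(g-1)^2}{q+\theta\lambda_0}\Big)=O(1).$$
Different pairs are independent given $U$, so summing over pairs proves (2).

Now fix $\varepsilon'\in(0,1)$, and put $r_0=\lfloor(1-\varepsilon')r^*\rfloor$ and $t=r-r_0$. Given $C_1,\dots,C_t$, part (a) with an offset recovers the other $r_0$ communities with high probability. Each regular cover with $r_0$ communities has probability at most $r_0!\,p^{(1-1/\omega)Kr_0}$. By (F5),
$$I(C_{t+1},\dots,C_r;\mathbf A\mid C_1,\dots,C_t)\ge(1-o(1))r_0Kh.$$
The communities are independent, so $I(C_1,\dots,C_t;\mathbf A)\ge tI(C_1;\mathbf A)$. With (2), this gives $I(C_1;\mathbf A)\le(\varepsilon'/\varepsilon+o(1))Kh$. Since $\varepsilon'$ is arbitrary, $I(C_1;\mathbf A)=o(Kh)$.

A community independent of the list shares $cK$ nodes with a listed set with probability at most $e^K2^{2K}p^{cK}$. Applying (F5) again proves (b). ∎

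### C. Proof of Theorem 2: The Entropy of a Competing Cover

Set $\zeta=(\varepsilon\delta/200)^2$, $L=\lceil32/\zeta^2\rceil$ and $\tau=p^{1/L}$. Note that $\tau$ is smaller than any fixed power of $1/\omega$.

Suppose the theorem fails. Then for infinitely many $n$, with probability at least $1/n$, the matrix $U$ is regular and some regular $V$ with no more ones violates (1). Fix one such $V$ for each such $U$.

Let $Z=[U\ V]$, with column set $J$. Regard column $j$ as a node set $Z_j$, and row $i$ as a set $z_i\subseteq J$. Give the columns of $U$ the sign $+1$ and those of $V$ the sign $-1$. Let $\langle x,y\rangle$ be the sum of the signs over $x\cap y$. Then $\langle z_i,z_{i'}\rangle=(UU^\top-VV^\top)_{ii'}$.

Two columns are *neighbors* if they share at least $K/\omega$ nodes, and *twins* if they share at least $(1-\zeta)K$. A pair of neighbors that are not twins is a *link*. By (R1) and (R2), neighbors have opposite signs, and each column has at most one twin. Order the columns of $V$ so that twins have the same index in $[r]$.

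A *membership* is a pair $(i,j)$ with $i\in Z_j$. It is *passive* if $j$ has a twin containing $i$, and *active* otherwise. Let $x_i\subseteq J$ be the active part of $z_i$. Let $w_i\subseteq[r]$ be the indices of the twin pairs containing $i$, and put $s=\sum_i|x_i|$. We record four facts.

1. At least $s/2$ active memberships belong to $U$. Also $s\ge\operatorname{dist}(U,V)>0$, so
$$\sum_{i<i'}\langle z_i,z_{i'}\rangle^2\le sK\kappa^2/\gamma.\tag{3}$$

2. Each column $j$ has fewer than $2\omega$ neighbors, by inclusion–exclusion and (R2). Call $(i,j)$ *ambiguous* if $i$ lies in two neighbors of $j$. Each column has at most $2K/\omega^2$ ambiguous memberships.

3. There are at most $2s/K$ twinless columns and at most $2\omega s/K$ links. Indeed, a link $\{j,l\}$ supplies at least $K/(2\omega)$ unambiguous memberships $(i,j)$ with $i\in Z_l$. These are active, and no other link supplies them.

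4. We have $s\to\infty$. To see this, suppose $s<\omega$, so that all columns have twins, and take an active $(i,j)$. By (R2), at least $K/2$ nodes $i'\in Z_j$ have $x_{i'}=\emptyset$ and lie in no other column of $x_i$. Each has $|\langle z_i,z_{i'}\rangle|=1$, so (3) gives $s\ge\gamma/(2\kappa^2)$.

An *atom* is a link or a one-element subset of $J$. Each column lies in at most $2\omega$ atoms. Partition $x_i$ into a set $\hat x_i$ of atoms as follows. Use a link $\{j,l\}\subseteq z_i$ when both $(i,j)$ and $(i,l)$ are unambiguous, and use singletons for the rest.

By Facts 3 and 4, we can fix the value of $s$, the links and the twinless columns while retaining an event of probability
$$n^{-O(1+\omega s/K)}=e^{-o(sh)}.$$
**From now on, $Z$ is conditioned on this event.** In particular, $x_i$, $w_i$ and $\hat x_i$ are functions of $z_i$.

Order the nodes uniformly at random, independently of $Z$. Write $i'\prec i$ if $i'$ comes first, and $z_{\prec i}$ for the rows before $i$. Conditional laws are computed with the order held fixed. Let $\pi=\mathrm{Bernoulli}(p)^{\otimes r}$, and define
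$$\mathcal X=\mathbb E\sum_iH(x_i\mid w_i,z_{\prec i}),\qquad \mathcal D=\mathbb E\sum_i\mathrm{KL}\big(\mathrm{law}(w_i\mid z_{\prec i})\,\|\,\pi\big).$$

**Lemma 2.** *We have*
$$\mathcal X\ge\mathcal D+(\tfrac12-o(1))sh.\tag{4}$$
*Moreover, both $\mathcal D$ and $\mathbb E\sum_{i'\prec i}I(z_i;z_{i'}\mid z_{\prec i'})$ are at most $6s\log n$.*

*Proof.* Let $\Sigma=\sum_i\mathbb E\log(1/\pi(w_i))$. Row $i$ of $U$ consists of $w_i$ and its active memberships, each of which multiplies $\pi$ by $p/(1-p)$. The conditioning costs $o(sh)$, so
$$H(Z)=H(U)\ge\Sigma+(\tfrac12-o(1))sh.$$
The chain rule gives $H(Z)=\Sigma-\mathcal D+\mathcal X$, which proves (4).

By (F1), $\mathcal D\le\mathcal X\le\sum_iH(x_i)\le6s\log n$. The sum of mutual informations equals $\sum_iH(z_i)-H(Z)$. This is at most $\Sigma+\sum_iH(x_i)-H(Z)\le6s\log n$. ∎

The rest of the proof contradicts (4).

### D. Two Notions of Unpredictability

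A *probe* is an independent random set $E\subseteq J$ as in (F4), with $\eta_0=\omega^{-4}$. For a fixed set $E$, put
$$b_{ij}(E)=\Pr(j\in z_i\mid z_{\prec i},z_i\cap E).$$
A membership $(i,j)$ is *free* if the average of $b_{ij}(E)$ over a probe, with $Z$ fixed, is at most $\omega^{-2}$.

Take $\omega^3$ independent probes, with union $E^+$. Each column lies in $E^+$ with probability at most $2/\omega$.

**Lemma 3.** *There are lists $\Lambda_i^0\subseteq J$, determined by these probes, $z_{\prec i}$ and $z_i\cap E^+$, with $\sum_i\mathbb E|\Lambda_i^0|\le\omega^6s$. Given $Z$ and the order, each non-free membership $(i,j)$ has $j\in\Lambda_i^0$ with probability $1-o(1)$. The expected number of non-free passive memberships is at most $8\mathcal D/h+o(s)$.*

*Proof.* Write $\bar j\in[r]$ for the index of column $j$, and $\bar F$ for the set of indices of $F\subseteq J$. Put $c_{it}(F)=\Pr(t\in w_i\mid z_{\prec i},z_i\cap F)$.

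The set $z_i\cap F$ is determined by $w_i\cap\bar F$ and $x_i\cap F$. Conditioning on $x_i\cap F$ raises the expected divergence of $w_i$ from $\pi$ by at most $H(x_i\cap F)$. Since $\pi$ is a product law, convexity and the chain rule give
$$\mathbb E\sum_i\sum_{t\notin\bar F}d(c_{it}(F)\|p)\le\mathcal D+\sum_iH(x_i\cap F).\tag{5}$$
When $F$ is a probe or $E^+$, the last sum averages to $o(s)$ by (F1).

Let $\Lambda_i(E)=\{j:\bar j\notin\bar E,\ b_{ij}(E)>\omega^{-2}/2\}$. By (F2),
$$b_{ij}(E)\le e^2p+d(c_{i\bar j}(E)\|p)+\Pr(j\in x_i\mid z_{\prec i},z_i\cap E).$$
Hence $\sum_i\mathbb E|\Lambda_i(E)|\le4\omega^2(2\mathcal D+2s)\le\omega^3s$.

Let $\Lambda_i^0$ be the union of these lists over the $\omega^3$ probes. One probe lists a non-free membership with probability at least $\omega^{-2}/2-4\omega^{-4}$. So all of them miss it with probability at most $e^{-\omega/3}$.

Finally, a non-free passive membership has $j\in\Lambda_i^0$ and $\bar j\notin\bar E^+$ with probability at least $\frac12$. By (F2) and (5), the expected number of non-free passive memberships is therefore at most
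$$2\,\mathbb E\sum_i\sum_{j\in\Lambda_i^0,\ \bar j\notin\bar E^+}c_{i\bar j}(E^+)\le2e\sqrt p\,\omega^6s+\frac8h(\mathcal D+o(s)).\qquad∎$$

The second notion uses random supersets. For each node $i$, let $T_i^0$ be the set of all atoms. For $a=1,\dots,L$, form $T_i^a$ from $T_i^{a-1}$ by keeping $\hat x_i$ and keeping each other atom independently with probability $\tau$.

Give the columns independent uniform labels $\xi_j\in[0,1]$, and let $G=\{j:\xi_j\le1/\kappa\}$. Like the order, the labels are held fixed in conditional laws. Put
$$g_{ij}^a=\Pr\big(j\in x_i\mid z_{\prec i},\,w_i,\,T_i^a,\,x_i\cap(G\setminus\{j\})\big).$$
An active membership is *hidden at level $a$* if $g^a_{ij}\le\omega^{-7}$.

### E. Unpredictable Memberships Force Information

Fix a level $a\ge1$, and set
$$\Delta=\kappa^2\sqrt v,\qquad\rho=\kappa^2/\sqrt{\lambda_0},\qquad\sigma=\tfrac12\kappa-6\log\kappa.$$
Then $e^\sigma\Delta\rho=\kappa^{-2}$, and (3) becomes
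$$\sum_{i<i'}\langle z_i,z_{i'}\rangle^2/\Delta^2\le s\log n/\kappa^2.\tag{6}$$

For a pair $i'\prec i$, let $O$ be the set of nodes before $i'$. Abbreviate $x=x_i$, $y=z_{i'}$, $T=T_i^a$ and $\mathcal F=(z_O,w_i,T)$. Let $\mu$ be the law of $x$ given $\mathcal F$, and $\mu'$ its law given $(\mathcal F,y)$. Put $\iota=\log(\mu'(x)/\mu(x))$.

We call $i'$ *informative* for $i$ if $\iota\ge\sigma$ or $|\langle z_i,y\rangle|>\Delta$. A triple $(i',i,j)$ with $i'\prec i$ and $j\in x\cap y$ is *bad* if all of the following hold:

- $(i,j)$ is hidden at level $a$, and $(i',j)$ is free;
- no neighbor of $j$ contains both $i$ and $i'$;
- $i'$ is not informative for $i$.

**Lemma 4.** *The expected number of bad triples is $o(Ks)$.*

*Proof.* We use bad triples to predict $j\in y$ from a probe, which freeness forbids.

Write $\mathsf S[F]=\mathbb E\sum_{i'\prec i}F$. If $F$ depends on the order only through $(O,i',i)$, then
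$$\mathsf S[F]=\mathsf S_0\Big[\sum_{i'\notin O\cup\{i\}}F\Big].$$
Here $\mathsf S_0$ sums over $k=0,\dots,n-2$ the expectation in which $i$ is uniform and $O$ is a uniform $k$-set of other nodes. Consequently, if $t_j\ge0$ does not depend on $i'$, then
$$\mathsf S\Big[\sum_{j\in y}t_j\Big]\le2K\,\mathsf S_0\Big[\sum_jt_j\Big].\tag{7}$$
When $t_j$ is a conditional probability of $j\in x$, we have $\mathsf S_0[\sum_jt_j]\le s$. Also, $T$ is generated from $z_i$, so Lemma 2 gives
$$\mathsf S[\mathrm{KL}(\mu'\|\mu)]\le6s\log n.\tag{8}$$

We smooth inner products with an independent noise $\Xi$ on the integers modulo $N_0=\lceil\Delta\gamma\rceil$. Let $\Pr(\Xi=t)$ be proportional to $\exp(-\min\{|t|/\Delta,\kappa\})$, where $|t|$ is the cyclic distance to zero. The normalizing constant is at most $5\Delta$. A shift by $t$ changes each log-probability by at most $\min\{|t|/\Delta,\kappa\}$. Therefore
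$$\Pr(\Xi=t)\ge\frac1{15\Delta}\ \text{ for }|t|\le\Delta,\qquad\mathrm{KL}(\Xi+t\,\|\,\Xi)\le\kappa\min\{1,t^2/\Delta^2\}.\tag{9}$$

Let $x_{<j}$ be the part of $x$ with labels below $\xi_j$, and put $u_j=\Pr(j\in x\mid\mathcal F,x_{<j})$. For $y'\subseteq J$ and $b\in\{0,1\}$, let $\nu_j^b(y')$ be the law of $\langle\tilde x,y'\rangle+\Xi$ modulo $N_0$. Here $\tilde x\sim\mu$ is conditioned on $\tilde x_{<j}=x_{<j}$ and $1\{j\in\tilde x\}=b$.

Put $M=-\langle z_i\setminus x,y\rangle$. This is a function of $(w_i,y)$, and $\langle z_i,y\rangle=\langle x,y\rangle-M$.

**Step 1: Passing to weights.** Let $\Omega_j$ be the event that

1. $j\in y$ and $(i',j)$ is free;
2. $0<u_j\le\omega^{-6}$;
3. $\nu_j^1(y)$ gives mass at least $2\rho$ to $M$;
4. no neighbor of $j$ lies in $y\cap\bigcup T$.

This event is determined by $(\mathcal F,y,x_{<j})$. Badness of a triple does not depend on $\xi_j$, so restricting to $j\in G$ divides the expected count by exactly $\kappa$. Bad triples satisfy condition 1. We bound those with $j\in G$ that fail another condition.

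*Condition 2.* For $j\in G$, both $u_j$ and $y$ are determined by the data that define $g_{ij}^a$. Hence
$$\Pr(j\in x\cap y,\ g^a_{ij}\le\omega^{-7},\ u_j>\omega^{-6})\le\omega^{-1}\mathbb E[u_j1\{j\in y\}].$$
By (7), these failures total at most $2Ks/\omega$.

*Condition 3.* If $i'$ is not informative, then $\mu'(x)\le e^\sigma\mu(x)$ and $|\langle x,y\rangle-M|\le\Delta$. Given $(\mathcal F,y)$, change measure to $\mu$ and apply (9). The probability that this happens, that $j\in x$, and that condition 3 fails is at most $e^\sigma\cdot15\Delta\cdot2\rho\cdot\mu(j\in\tilde x)$. By (7), these failures total $O(Ks/\kappa^2)$.

*Condition 4.* In a bad triple, a neighbor of $j$ that lies in $y$ is outside $x$. It can enter $\bigcup T$ only through a randomly retained atom. These failures total at most $2Ks\cdot4\omega^2\tau$.

For events or nonnegative functions $F_j$, define
$$\mathsf W[F_j]=\mathsf S\Big[\sum_ju_j1\{u_j\le\omega^{-6}\}F_j\Big].$$
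Apply (F2) to $\Pr(j\in x\mid\mathcal F,y,x_{<j})$ and $u_j$. The chain rule and (8) give $\mathsf S[\sum_{j\in x}1_{\Omega_j}]\le e^2\mathsf W[\Omega_j]+6s\log n$. It therefore suffices to prove
$$\mathsf W[\Omega_j]=o(Ks/\kappa).\tag{10}$$

**Step 2: A test for $j\in y$.** Suppose $0<u_j\le\omega^{-6}$. Say that the test for $j$ *fires on $y'$* if $\nu_j^0(y'\setminus\{j\})$ and $\nu_j^1(y'\setminus\{j\})$ are at total variation distance at least $\rho/2$. The test reads $y'$ only on $\bigcup T\setminus\{j\}$.

An *error* occurs if $j\notin y$ and the test fires on $y$, or if $\Omega_j$ holds and it does not. In either case,
$$\mathrm{TV}(\nu_j^0(y),\nu_j^1(y))\ge\rho/2.\tag{11}$$
The first case is immediate. In the second, restoring $j$ leaves $\nu_j^0$ unchanged and shifts $\nu_j^1$ by $\pm1$. The distance between a law on a cycle and its unit shift is at least its largest mass minus its smallest. Here that is at least $2\rho-1/N_0\ge\rho$, and the triangle inequality gives (11).

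Fix $(\mathcal F,y)$. For $\tilde x\sim\mu$, let $\alpha_j$ be the mutual information between $1\{j\in\tilde x\}$ and $\langle\tilde x,y\rangle+\Xi$, given $\tilde x_{<j}=x_{<j}$. At an error, Pinsker's inequality gives
$$\alpha_j\ge2u_j(1-u_j)(\rho/2)^2\ge u_j\rho^2/4.$$

View $\alpha=\sum_j\alpha_j$ as a function of $x$, with the terms in label order. Under $\mu$, the conditional mean given $x_{<j}$ of the terms from $j$ onward is a mutual information, by the chain rule. By (9), it is at most $\kappa$. Expanding $\alpha^k$ over ordered indices gives $\mathbb E_\mu\alpha^k\le k!\,\kappa^{k-1}\mathbb E_\mu\alpha$. Thus $\mathbb E_\mu e^{\alpha/(2\kappa)}\le1+\mathbb E_\mu\alpha/\kappa$, and (F3) yields
$$\mathbb E_{\mu'}\alpha\le2\kappa\,\mathrm{KL}(\mu'\|\mu)+2\mathbb E_\mu\alpha.$$

Let $\psi=\min\{1,(\langle x,y\rangle-M)^2/\Delta^2\}$. By (9), $\mathbb E_\mu\alpha\le\kappa\,\mathbb E_\mu\psi$. Applying (F3) to $-\psi$ gives $\mathbb E_\mu\psi\le2\mathbb E_{\mu'}\psi+2\mathrm{KL}(\mu'\|\mu)$. Now (6) and (8) imply $\mathsf S[\alpha]=O(\kappa s\log n)$, so
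$$\mathsf W[\text{error}]=O(\rho^{-2}\kappa s\log n)=O(Ks/\kappa^3).\tag{12}$$

**Step 3: Running the test on a probe.** Fix $O,i,j,z_O,z_i$ and the labels, so that $u_j$ is a function of $T$. Let $\bar u_j$ be the mean of $u_j1\{u_j\le\omega^{-6}\}$ over $T$. If $\bar u_j>0$, reweight the law of $T$ by this function divided by $\bar u_j$. The new law has divergence at most $\log(1/\bar u_j)$ from the original product law.

Generate the reweighted $T$ one atom at a time from independent uniform variables. Let $T'$ be the atoms whose variable is at most $e^2\tau$. By (F2) and the chain rule,
$$\mathbb E|T\setminus(\hat x_i\cup T')|\le\log(1/\bar u_j).$$

We can couple $T'$ with a probe $E\supseteq\bigcup T'$. To do so, toss a coin of bias $e\sqrt\tau$ for each incidence between a column and an atom. The atoms whose coins all succeed stochastically dominate $T'$. Different columns have a successful coin independently, each with probability at most $2\omega e\sqrt\tau\le\omega^{-4}$.

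Write $\mathbb E^*$ for expectation under this coupling of $T$ and $E$. Then
$$\mathsf W[F_j]=\mathsf S\Big[\sum_j\bar u_j\,\mathbb E^*F_j\Big],$$
and we use this formula also when $F_j$ depends on $E$. The coupling does not involve $i'$ or $y$. The marginal law of $E$ is that of a probe, whatever data were fixed.

Let $R=\bigcup T\setminus(x\cup E)$, so that $\mathbb E^*|R|\le2\log(1/\bar u_j)$. Since $t\log(1/t)\le5t\log n+n^{-5}$, we have $\mathsf S_0[\sum_j\bar u_j\mathbb E^*|R|]\le11s\log n$. Summing over $i'$ gives
$$\mathsf W[y\cap R\ne\emptyset]\le22Ks\log n,\qquad \mathsf W[\Omega_j,\ y\cap(R\setminus\{j\})\ne\emptyset]\le\frac{11Ks\log n}\omega.\tag{13}$$
For the second bound, condition 4 says that any $l\in y\cap(R\setminus\{j\})$ is not a neighbor of $j$. So fewer than $K/\omega$ nodes $i'$ lie in both $Z_j$ and $Z_l$.

Let $\Phi_j$ be the event that the test fires on $y\cap(x\cup E)$. The outcome agrees with the test on $y$ unless $y$ meets $R\setminus\{j\}$. By (7), (12) and (13),
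$$\mathsf W[\Phi_j]=O(Ks\log n),\qquad\mathsf W[\Omega_j\setminus\Phi_j]=o(Ks/\kappa).\tag{14}$$

**Step 4: Using freeness.** Put $b_j=b_{i'j}(E)$ and, for fixed $E$,
$$b_j'=\Pr(j\in y\mid z_O,\,z_i,\,y\cap x,\,y\cap E).$$
The coupling depends on $Z$ only through $(z_O,z_i)$. So $b'_j$ remains the conditional probability of $j\in y$ when $T$, and hence $\Phi_j$, is also given. By (14),
$$\mathsf W[j\in y,\ \Phi_j,\ b_j'\le1/\omega]=O(Ks\log n/\omega).$$

Next apply (F4) conditionally on $z_O$, with $X=(z_i,y\cap x)$. Together with Lemma 2 and (F1), it gives
$$\mathsf S\Big[\sum_j\mathbb E_E\,d(b_j'\|b_j)\Big]\le\omega^4\,\mathsf S\big[I(z_i;y\mid z_O)+H(y\cap x)\big]=O(\omega^4Ks\log n).$$
On $\Omega_j$, the average of $b_j$ over a probe is at most $\omega^{-2}$. Keeping only condition 1 of $\Omega_j$, and using (F2) and $\bar u_j\le\omega^{-6}$, we obtain
$$\mathsf W[\Omega_j,\ b_j'>1/\omega]\le\omega\Big(e^2\omega^{-2}\cdot2Ks+\omega^{-6}\cdot O(\omega^4Ks\log n)\Big)=O(Ks\log n/\omega).$$
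Since $\kappa\log n/\omega\to0$, these two bounds and (14) prove (10). ∎

### F. Memberships Cannot Stay Hidden for Long

For an active membership $(i,j)$, define
$$\ell_{ij}=\frac1K\,\#\{i'\prec i:\ (i',j)\text{ is a free membership, and no neighbor of }j\text{ contains both }i\text{ and }i'\}.$$

**Lemma 5.** *Apart from an expected $o(s)$ exceptions, every membership hidden at a level $a\in\{1,\dots,L\}$ satisfies*
$$\ell_{ij}\le(1-\varepsilon)\Big(1-\frac{a-1}L\Big).$$

*Proof.* Fix $a$, $i$ and the order. Let $N'$ be the set of earlier nodes with $\iota\ge\sigma$. By Bayes' rule, $\mathbb E[e^{-\iota}\mid x,\mathcal F]\le1$. Also,
$$e^{-\iota/2}\,(e^{\sigma/2}/2)^{1\{\iota\ge\sigma\}}\le(1+e^{-\iota})/2.$$
The product of the left sides over successive $i'$ is therefore a supermartingale. The sum of the $\iota$ telescopes, so with probability at least $1-n^{-5}$,
$$(\sigma-2\log2)|N'|\le\log\frac1{\Pr(x\mid w_i,T)}+10\log n.\tag{15}$$

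The set $x$ is determined by $\hat x_i\subseteq T$. Hence, with probability at least $1-n^{-5}$,
$$\Pr(x\mid w_i,T)\ge n^{-8}\binom{|T|}{|\hat x_i|}^{-1}.$$
With the same probability, $|T|\le\omega^2r\tau^a$ by a Chernoff bound. By (R1), $|\hat x_i|\le2(1+1/\omega)rp$. So the right side of (15) is at most $2rph(1-a/L+o(1))$. It is also $O(|x_i|\log n)$ if $x_i\ne\emptyset$.

Our choice of $r$ gives $2rph/\sigma=(1-\varepsilon+o(1))n$. Thus
$$|N'|\le(1-\varepsilon)(1-a/L)n+o(n).$$

Let $N''$ be the set of earlier nodes with $|\langle z_i,z_{i'}\rangle|>\Delta$. By (6), the nodes $i$ with $|N''|>|x_i|\log n/\kappa^{3/2}$ carry at most $s/\sqrt\kappa$ active memberships. For all other nodes, $|N''|=O(n/\sqrt\kappa)$.

Discard the exceptional nodes, and apply (R3) in both $U$ and $V$ to $N=N'\cup N''$. All but $2|N|\omega^3/K=o(|x_i|)$ columns $j\in x_i$ satisfy
$$|Z_j\cap N|\le\big((1-\varepsilon)(1-a/L)+o(1)\big)K.$$
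If $(i,j)$ is hidden at level $a$, each node counted by $\ell_{ij}$ lies in $N$ or gives a bad triple. By Lemma 4, an expected $o(s)$ memberships $(i,j)$ have more than $(1-\varepsilon)K/(2L)$ bad triples. ∎

### G. A Description That Is Too Short

Given $z_{\prec i}$, $w_i$, the labels and the probes, we describe $x_i$ by a sequence of messages. For $a\ge1$, let $\Lambda_i^a=\{j:g_{ij}^a>\omega^{-7}\}$. Add all twinless columns to $\Lambda_i^L$.

1. Send $x_i\cap(G\cup E^+)$.
2. For $a=0,\dots,L$, send $T_i^a$ and then the atoms of $\hat x_i$ that meet $\Lambda_i^a$.
3. Send the elements of the remaining atoms.

Each list can be computed when it is needed. By the chain rule, $\mathcal X$ is the total information about the $x_i$ in these messages.

By (F1), the first messages cost $o(sh)$ in total. At each level, the atoms of $T_i^a$ that meet $\Lambda_i^a$ number at most $\omega^9s$ in expectation, summed over $i$. This follows from Lemma 3 and $\mathbb E\sum_{i,j}g_{ij}^a=s$. The twinless columns add at most $s+np\cdot4\omega s/K$ atoms at level $L$. By (F1) with $t=\omega^{-9}$, sending the listed atoms costs $O(s\log\omega)=o(sh)$.

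For $a\ge1$, compare the law of $T_i^a$ with the rule that keeps the atoms already sent and thins all others at rate $\tau$. The divergence is $\log(1/\tau)=h/L$ for each unsent atom of $\hat x_i$. An atom first sent at level $a$ therefore costs at most $ah/L$. The final messages cost at most $5h/\delta$ per element, plus $o(1)$ in total.

Give an active membership the weight $\beta_{ij}=\frac12$ if its atom is a link, and $\beta_{ij}=1$ otherwise. A link is sent as soon as either element is listed, so its cost is at most the average of the costs of its elements.

Put $\phi(\ell)=\max\{0,1-\ell/(1-\varepsilon)\}$. By Lemmas 3 and 5, the following hold apart from an expected $o(s)$ memberships.

- Non-free memberships are listed at level $0$.
- A membership first listed at level $a$ has $a/L\le\phi(\ell_{ij})+2/L$.
- A membership that is never listed lies in a twinned column and has $\ell_{ij}\le(1-\varepsilon)/L$.

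Consequently,
$$\frac{\mathcal X}h\le o(s)+\mathbb E\sum_{(i,j)\text{ active and free}}\Big(\beta_{ij}\phi(\ell_{ij})+\frac2L+\frac5\delta1\{j\text{ is twinned},\ \ell_{ij}\le1/L\}\Big).\tag{16}$$

**Twinless columns.** Fix a twinless column $j$. By Fact 2, at most $5K/\omega$ of its members lie in a neighbor without having a link as their atom. They contribute $o(K)$. Among the other members, keep the free ones with $\ell_{ij}<1-\varepsilon$, since only these contribute to the sum of $\beta_{ij}\phi(\ell_{ij})$.

Suppose that $t_0K$ kept members lie in no neighbor, and that $t_lK$ lie in neighbor $l$. Each $t_l$ is at most $1-\zeta$. Put $t_+=\sum_lt_l$ and $t=t_0+t_+\le1+o(1)$.

Two kept members that do not share a neighbor add $1/K$ to the value of $\ell$ at the later one. Using the smaller of their two weights, we get $\sum\beta_{ij}\ell_{ij}\ge K\Pi-1$, where
$$\Pi=\tfrac12t_0^2+\tfrac12t_0t_++\tfrac14\Big(t_+^2-\sum_lt_l^2\Big)\ \ge\ \max\Big\{\tfrac12t_0t,\ \tfrac14t(t-1+\zeta)\Big\}.$$
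Therefore
$$\frac1K\sum\beta_{ij}\phi(\ell_{ij})\le t_0+\frac{t_+}2-(1+\varepsilon)\Pi+o(1)\le\frac12-\frac{(1-t)^2}2-\varepsilon\Pi+o(1).$$

If $t\le1-\zeta/2$, then $(1-t)^2/2\ge\zeta^2/8$. Otherwise $\varepsilon\Pi\ge\varepsilon\zeta/16\ge\zeta^2/8$. Since $2/L\le\zeta^2/16$, a twinless column contributes at most $\frac12-\zeta^2/16+o(1)$ per active membership to (16).

**Twinned columns.** Such a column has at most $2\zeta K$ active memberships, each contributing at most $8/\delta$. Consider first the columns with more than $\sqrt\zeta K$ non-free passive memberships. By Lemma 3, their total expected contribution is at most
$$\frac{16\sqrt\zeta}\delta\Big(\frac{8\mathcal D}h+o(s)\Big)\le\frac{\mathcal D}h+o(s).$$

Now let $(i,j)$ be active in a twinned column. The twin does not contain $i$, so every earlier passive member that is free and unambiguous counts toward $\ell_{ij}$. Given $Z$, the rank of $i$ among the at least $(1-\zeta)K$ passive members is uniform. Hence there is a variable $t$, uniform on $[0,1]$, such that $\ell_{ij}\ge t-3\sqrt\zeta$ unless the column was counted above. The remaining expected contribution of $(i,j)$ is at most
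$$\frac{1-\varepsilon}2+3\sqrt\zeta+\frac2L+\frac5\delta\Big(3\sqrt\zeta+\frac1L\Big)\le\frac12-\frac\varepsilon4.$$

Adding the two kinds of columns gives
$$\mathcal X\le\mathcal D+\Big(\frac12-\frac{\zeta^2}{16}+o(1)\Big)sh.$$
This contradicts (4) and proves Theorem 2. ∎
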